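\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[breaklinks=true,bookmarks=false]{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\Lt}{\tilde{\mathcal{L}}}
\newcommand{\etal}{\textit{et al}.}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Convergence Proof for Proximal Network Slimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Proximal network slimming (NS), due to Bui, Xue, Park, Qi, and Xin, prunes the channels of a convolutional neural network while training it. Its convergence theorem asserts that, under a Kurdyka-\L{}ojasiewicz (KL) assumption, bounded iterates converge to a critical point. The existing proof invokes a general theorem on the finite length of descent sequences. We give a short, self-contained proof that never bounds the length. Instead, one scalar quantity that dominates the distance to a cluster point is shown to be nonincreasing near that point. The statement itself needs one correction. It places the KL assumption on the loss, whereas its proof uses it for the full objective, and we show by an explicit example that the literal version is false. We prove the corrected theorem in full, with the KL property required at only one cluster point. For real analytic or definable losses, the original statement follows unchanged.
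\end{abstract}

\section{Introduction}
Channel pruning makes a convolutional neural network (CNN) cheaper to store and run by deleting entire feature maps. Network slimming (NS) \cite{liu} selects the channels to delete through an $\ell_1$ penalty on the scaling factors of batch normalization. Bui \etal~\cite{bui} introduced proximal NS, which moves this penalty to an auxiliary variable and alternates gradient steps with soft thresholding. Their main theorem \cite[Theorem 1]{bui} says that, for small step sizes, a bounded sequence of iterates converges to a critical point of the resulting objective $F$.

Their proof establishes two estimates, block by block, and then appeals to Bolte \etal~\cite[Theorem 1]{palm}, where most of the difficulty lies. Written out in full, it studies the set of all cluster points, makes the Kurdyka-\L{}ojasiewicz (KL) inequality uniform on that set, derives and sums a recursion for the step lengths, and applies the Cauchy criterion. The appeal also has a gap. The cited theorem needs $F$ to be a KL function, but \cite{bui} assumes this only of the loss.

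In this paper, we replace this chain of arguments by one observation. Let $Z^t$ be the iterates, $Z^*$ a cluster point, and $\phi$ the function in the KL inequality for $F$ at $Z^*$. For a suitable constant $C$, the quantity
\begin{align*}
E_t=\|Z^t-Z^*\|+\|Z^t-Z^{t-1}\|+C\,\phi\big(F(Z^t)-F(Z^*)\big)
\end{align*}
cannot increase once it is small. It tends to zero along a subsequence, so it tends to zero, and therefore $Z^t\to Z^*$ (Theorem \ref{thm:main}). Beyond the definitions, the proof uses only elementary convexity and the descent lemma.

We also show that the gap cannot be closed: if only the loss is assumed to be KL, bounded iterates may fail to converge (Proposition \ref{prop:counter}). Hence no proof of the literal statement exists, and we prove it with the KL assumption on $F$, as the original argument requires. For the losses that motivate \cite{bui}, this assumption holds automatically (Corollary \ref{cor:tame}).

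\section{Related Works}
Convergence proofs of this kind descend from \L{}ojasiewicz's bound on the length of gradient trajectories \cite{loj}. Absil \etal~\cite{ama} carried it over to descent methods in which the gradient at an iterate is controlled by the step leaving it. For proximal methods, the control comes from the step arriving at it, and there are two standard ways to proceed. Attouch \etal~\cite{abrs,abs} used the KL inequality at one point and trapped the iterates near it by an induction on partial sums of step lengths; see also Frankel \etal~\cite{fgp}. Bolte \etal~\cite{palm} avoided that induction by uniformizing the inequality over the cluster set, a device that later works retain \cite{tao,wang}. Both routes treat finite termination separately, apply the arithmetic--geometric mean inequality to consecutive steps, and deduce convergence from finite length.

The closest argument to ours is that of Attouch \etal~\cite[Section 3.3]{abrs}; see also \cite[Lemma 2.6]{abs}. The three terms of $E_t$ are modeled on the smallness condition that they impose on the starting point, and the inequality behind the monotonicity of $E_t$ is, up to a constant, their one-step inequality. Needing the KL property at just one cluster point is also due to them. Our simplification is to follow the three terms as a single monotone sequence, which traps the iterates and makes them converge at the same time. The partial sums, the length bound, and the Cauchy criterion then disappear, and no uniformization takes their place. One comparison of consecutive steps replaces both the mean inequality and the termination case: either the step has halved and there is nothing to prove, or the estimate of Absil \etal~\cite{ama} applies. A related case distinction, on objective values, was used by Merlet and Pierre \cite{merlet}. Concluding from monotonicity and one subsequence is the familiar pattern of Fej\'er monotone sequences \cite{bc}.

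Our counterexample is a variant of the classical ``Mexican hat'' functions, whose gradient curves spiral toward a circle \cite{ama,curry,palis}. We combine it with the known fact that the KL property is automatic at noncritical points \cite{abrs}.

\section{The Algorithm}
In this section, we recall proximal NS and rewrite each epoch as one subgradient inclusion. Throughout, $\|\cdot\|$ is the Euclidean norm.

\subsection{Objective Function}
Let $\gamma\in\mathbb{R}^c$ collect the scaling factors of a CNN, let $W\in\mathbb{R}^n$ collect its other weights, and let $\Lt(W,\gamma)$ be the training loss. With an auxiliary variable $\xi\in\mathbb{R}^c$, write $Z=(W,\gamma,\xi)$ and view $\Lt$ as a function of $Z$ that does not depend on $\xi$. For $\lambda,\beta>0$, the objective is
\begin{align*}
F=\Lt+G,\qquad G(Z)\coloneqq\lambda\|\xi\|_1+\frac{\beta}{2}\|\gamma-\xi\|^2 .
\end{align*}
The function $G$ is convex.

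\subsection{Numerical Optimization}
Given $\alpha>0$ and any starting point $Z^1$, proximal NS iterates
\begin{subequations}\label{eq:alg}
\begin{align}
W^{t+1}&=W^t-\frac1\alpha\nabla_W\Lt(Z^t),\label{eq:W}\\
\gamma^{t+1}&=\frac{\alpha\gamma^t+\beta\xi^t-\nabla_\gamma\Lt(Z^t)}{\alpha+\beta},\\
\xi^{t+1}&=\mathcal{S}\left(\frac{\alpha\xi^t+\beta\gamma^{t+1}}{\alpha+\beta},\frac{\lambda}{\alpha+\beta}\right),
\end{align}
\end{subequations}
where $\mathcal{S}(x,\kappa)_i=\operatorname{sign}(x_i)\max\{0,|x_i|-\kappa\}$. As in the analysis of \cite{bui}, the gradients are exact.

Let $\Delta^t=(\Delta^t_W,\Delta^t_\gamma,\Delta^t_\xi)\coloneqq Z^{t+1}-Z^t$, and define
\begin{align}\label{eq:v}
v^t\coloneqq-\nabla\Lt(Z^t)-\alpha\Delta^t-\beta\,(0,\Delta^t_\xi,0).
\end{align}
The vector $(x-\mathcal{S}(x,\kappa))/\kappa$ is a subgradient of $\|\cdot\|_1$ at $\mathcal{S}(x,\kappa)$. Clearing denominators in \eqref{eq:alg} therefore gives, for some subgradient $\zeta$ of $\|\cdot\|_1$ at $\xi^{t+1}$,
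\begin{align}\label{eq:incl}
v^t=\big(0,\ \beta(\gamma^{t+1}-\xi^{t+1}),\ \lambda\zeta-\beta(\gamma^{t+1}-\xi^{t+1})\big)\in\partial G(Z^{t+1}).
\end{align}
The convergence proof uses nothing else about the algorithm.

\section{Convergence Analysis}
We write $\partial f$ for the limiting subdifferential, recalled in the appendix, and call $x$ a critical point of $f$ if $0\in\partial f(x)$.

\begin{definition}[\cite{abrs,palm}]\label{def:kl}
Let $f$ be proper and lower semicontinuous, and let $\partial f(\bar x)\neq\varnothing$. We say that $f$ has the KL property at $\bar x$ if there are a neighborhood $U$ of $\bar x$, some $\eta\in(0,\infty]$, and a continuous concave $\phi:[0,\eta)\to[0,\infty)$, with $\phi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
\begin{align}\label{eq:kl}
\phi'\big(f(x)-f(\bar x)\big)\,\dist\big(0,\partial f(x)\big)\ge1
\end{align}
whenever $x\in U$ and $0<f(x)-f(\bar x)<\eta$. A KL function is one that has this property at every such $\bar x$.
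\end{definition}

\begin{assumption}\label{as:main}
The following conditions hold.
\begin{enumerate}[label=\alph*)]
\item $\Lt$ is real valued and differentiable.
\item $\nabla\Lt$ is $L$-Lipschitz.
\item $F$ is a KL function.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:literal}
In \cite{bui}, the loss is also taken to be nonnegative, which we do not need, and (c) is replaced by
\begin{center}
(c$'$) $\Lt$ is a KL function.
\end{center}
Condition (c$'$) says nothing at the points that matter. A $C^1$ function has the KL property, with a linear $\phi$, wherever its gradient is nonzero. Moreover, $\nabla\Lt\ne0$ at every critical point of $F$ with $\gamma\neq0$. Indeed, if $\nabla_\gamma\Lt=0$ at a critical point, then $\gamma=\xi$ and $0$ is a subgradient of $\|\cdot\|_1$ at $\xi$, so $\gamma=\xi=0$.
\end{remark}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:main}(a)--(b) holds and $\alpha>L/2$. Let $Z^*$ be a cluster point of a sequence $\{Z^t\}_{t=1}^\infty$ generated by \eqref{eq:alg}. Then $Z^*$ is a critical point of $F$, and if $F$ has the KL property at $Z^*$, then $Z^t\to Z^*$.

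In particular, under Assumption \ref{as:main}, every bounded sequence generated by \eqref{eq:alg} with $\alpha>L$ converges to a critical point of $F$.
\end{theorem}

The complete proof is in the appendix. The wider range $\alpha>L/2$ is not stated in \cite{bui}, but it is implicit in the intermediate estimates there.

\section{Examples}
We now compare (c) with (c$'$), first for the usual losses and then for a loss built to separate the two. Neither result is used in the proof of Theorem \ref{thm:main}.

\subsection{Standard Losses}
To justify (c$'$), the authors of \cite{bui} refer to Zeng \etal~\cite{zeng}, whose models are assembled from real analytic and semialgebraic functions. The standard criterion in such settings is that a proper, lower semicontinuous function definable in an o-minimal structure on the real field is a KL function \cite{bdls}, \cite[Section 4.3]{abrs}. It gives (c) as readily as (c$'$).

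\begin{corollary}\label{cor:tame}
If $\Lt$ is real analytic or definable in an o-minimal structure, then \cite[Theorem 1]{bui} holds exactly as stated there.
\end{corollary}
\begin{proof}
Since $G$ is semialgebraic, $F$ is definable whenever $\Lt$ is. If $\Lt$ is analytic, then $F$ plus the indicator function of any compact cube is definable in the o-minimal structure $\mathbb{R}_{\mathrm{an},\exp}$ \cite{vdd}, and the KL property is local. In both cases $F$ is a KL function, so Theorem \ref{thm:main} applies. \qed
\end{proof}

Any loss composed of convolutions, batch normalization, softplus or sigmoid activations, softmax, and cross entropy is definable in $\mathbb{R}_{\mathrm{an},\exp}$.

\subsection{A Loss Without Convergence}
Take $n=2$ and $c=1$. Write $W=r(\cos\theta,\sin\theta)$ and $\rho=r-1$, and set
\begin{gather}
f(W)=\begin{cases}\rho^2\big(2+\sin(\theta+2\pi\log\rho)\big),&r>1,\\ 0,&r\le1,\end{cases}\notag\\
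\Lt(W,\gamma)=f(W)+\log(1+e^\gamma).\label{eq:counter}
\end{gather}

\begin{proposition}\label{prop:counter}
The loss \eqref{eq:counter} is a nonnegative, differentiable KL function whose gradient is $L$-Lipschitz for some $L$. For all $\alpha>L$, all $\lambda,\beta>0$, and every $Z^1$ with $\|W^1\|>1$, the sequence generated by \eqref{eq:alg} is bounded and does not converge.
\end{proposition}

The proof is at the end of the appendix. This loss is artificial, but it meets every condition of \cite[Assumption 1]{bui}. Since $W^1$ ranges over an open set and $\gamma^1,\xi^1$ are arbitrary, random initialization does not rescue the literal statement.

\section{Conclusion}
The convergence of proximal NS follows from one subgradient inclusion and one monotone quantity. The KL assumption must be placed on the objective rather than the loss, a change that costs nothing for analytic or definable losses. The monotonicity argument uses only the continuity of $F$ and the two estimates of Lemma \ref{lem:step} below, so it applies equally to other descent methods with these properties.

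\appendix
\section{Appendix}
We begin with the notions of subgradient that enter the statement.

\begin{definition}[\cite{rw}]\label{def:sub}
Let $f$ be finite at $x$. We write $w\in\hat\partial f(x)$ if $f(y)\ge f(x)+\langle w,y-x\rangle+o(\|y-x\|)$ as $y\to x$. We write $w\in\partial f(x)$ if there are $x^k\to x$ and $w^k\to w$ with $f(x^k)\to f(x)$ and $w^k\in\hat\partial f(x^k)$.
\end{definition}

Thus $\hat\partial f\subseteq\partial f$. For convex functions, both are the usual subdifferential. The next lemma gives the sufficient decrease and relative error estimates, versions of which appear in \cite{bui}. Here both are read off from \eqref{eq:incl}.

\begin{lemma}[One Epoch]\label{lem:step}
Let $d_t=\|\Delta^t\|$, $a=\alpha-L/2$, and $b=L+\alpha+\beta$. Under Assumption \ref{as:main}(a)--(b), for each $t\ge1$ there is $w^{t+1}\in\hat\partial F(Z^{t+1})$ such that
\begin{align}\label{eq:step}
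F(Z^t)-F(Z^{t+1})\ge a\,d_t^2\qquad\text{and}\qquad\|w^{t+1}\|\le b\,d_t.
\end{align}
\end{lemma}
\begin{proof}
Expand the quadratic term of $G$ exactly about $Z^{t+1}$, and apply the subgradient inequality to its $\ell_1$ term. By \eqref{eq:incl} and then \eqref{eq:v},
\begin{align*}
G(Z^t)-G(Z^{t+1})&\ge-\langle v^t,\Delta^t\rangle+\frac\beta2\|\Delta^t_\gamma-\Delta^t_\xi\|^2\\
&=\langle\nabla\Lt(Z^t),\Delta^t\rangle+\alpha d_t^2+\frac\beta2\big(\|\Delta^t_\gamma\|^2+\|\Delta^t_\xi\|^2\big).
\end{align*}
Integrating $\nabla\Lt$ along the step gives the descent lemma,
\begin{align*}
\Lt(Z^t)-\Lt(Z^{t+1})\ge-\langle\nabla\Lt(Z^t),\Delta^t\rangle-\frac L2d_t^2 .
\end{align*}
Adding the two inequalities yields the first estimate. For the second, take $w^{t+1}=\nabla\Lt(Z^{t+1})+v^t$. It lies in $\hat\partial F(Z^{t+1})$ by \eqref{eq:incl}, and its norm is at most $Ld_t+\alpha d_t+\beta d_t$ by \eqref{eq:v}. \qed
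\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
Let $r_t=F(Z^t)-F(Z^*)$, and fix a subsequence of iterates converging to $Z^*$. Since $a>0$, the numbers $r_t$ are nonincreasing by \eqref{eq:step}, so $r_t\downarrow0$ by continuity of $F$. Then \eqref{eq:step} gives $d_t\to0$ and $w^t\to0$, and hence $0\in\partial F(Z^*)$ by Definition \ref{def:sub}.

Now let $U,\eta,\phi$ come from the KL property of $F$ at $Z^*$. For $t\ge2$ so large that $r_t<\eta$, define
\begin{align*}
E_t=\|Z^t-Z^*\|+d_{t-1}+\frac{4b}{a}\,\phi(r_t).
\end{align*}
We claim that $E_{t+1}\le E_t$ whenever $Z^t\in U$. By the triangle inequality,
\begin{align}\label{eq:E}
E_t-E_{t+1}\ge(d_{t-1}-2d_t)+\frac{4b}{a}\big(\phi(r_t)-\phi(r_{t+1})\big).
\end{align}
If $d_{t-1}\ge2d_t$, both terms on the right are nonnegative. Otherwise $d_t>0$, and \eqref{eq:step} gives $r_t>0$ and $\|w^t\|\le2bd_t$. So $\phi'(r_t)\ge1/(2bd_t)$ by \eqref{eq:kl}, and by concavity,
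\begin{align*}
\phi(r_t)-\phi(r_{t+1})\ge\phi'(r_t)(r_t-r_{t+1})\ge\frac{ad_t^2}{2bd_t}=\frac{a}{2b}\,d_t .
\end{align*}
The last term of \eqref{eq:E} is then at least $2d_t$, which proves the claim.

Choose $\varepsilon>0$ so that $U$ contains the ball of radius $\varepsilon$ about $Z^*$. If $E_t<\varepsilon$, then $Z^t\in U$, and so $E_{t+1}\le E_t<\varepsilon$. Along the fixed subsequence, $E_t\to0$. Hence $E_t$ is eventually nonincreasing, and $\|Z^t-Z^*\|\le E_t\to0$.

The last assertion follows because a bounded sequence has a cluster point. \qed
\end{proof}

It remains to verify the counterexample.

\begin{proof}[of Proposition \ref{prop:counter}]
\emph{Hypotheses.} Let $u=\theta+2\pi\log\rho$. For $r>1$, the function $f$ is smooth, and each derivative $\partial_r^i\partial_\theta^jf$ equals $\rho^{2-i}$ times a bounded function of $u$. So $f=O(\rho^2)$ and $\nabla f=O(\rho)$, which shows that $f$ is $C^1$ on $\mathbb{R}^2$. In the orthonormal polar frame, its Hessian for $r>1$ has the entries
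\begin{align*}
f_{rr},\qquad\frac{f_{r\theta}}{r}-\frac{f_\theta}{r^2},\qquad\frac{f_{\theta\theta}}{r^2}+\frac{f_r}{r},
\end{align*}
and these are bounded because $\rho<r$. A segment meets the unit circle at most twice, so $\nabla f$ is Lipschitz. Hence $\nabla\Lt$ is Lipschitz, and any Lipschitz constant $L$ of $\nabla\Lt$ is also one of $\nabla f$. Clearly $\Lt\ge0$. Since $\nabla_\gamma\Lt>0$ everywhere, $\Lt$ is a KL function by Remark \ref{rem:literal}.

\emph{Boundedness.} By Lemma \ref{lem:step}, $F(Z^t)\le F(Z^1)$ for all $t$. The sublevel sets of $F$ are bounded because $F(Z)\ge(\max\{0,\|W\|-1\})^2+\lambda|\xi|+\frac\beta2(\gamma-\xi)^2$.

\emph{Nonconvergence.} By \eqref{eq:W}, $W^{t+1}=W^t-\nabla f(W^t)/\alpha$. Suppose that $W^t\to W^*$, so that $\nabla f(W^*)=0$. For $r>1$ we have $\rho f_r-2\pi f_\theta=2f>0$, and therefore $\|W^*\|\le1$. Joining consecutive iterates by segments gives a continuous path $p:[0,1]\to\mathbb{R}^2$ from $W^1$ to $W^*$. The function $f$ is nonincreasing along $p$ because, for $g=\nabla f(W^t)$ and $0\le h\le1/\alpha$,
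\begin{align*}
\frac{d}{dh}f(W^t-hg)=-\langle\nabla f(W^t-hg),g\rangle\le-(1-hL)\|g\|^2\le0 .
\end{align*}

Let $\tau>0$ be the first time at which $p$ meets the unit circle, and choose a continuous polar angle $\theta(s)$ for $p(s)$ on $[0,\tau]$. On $[0,\tau)$, the phase $u(s)=\theta(s)+2\pi\log(\|p(s)\|-1)$ is continuous, it tends to $-\infty$ as $s\to\tau$, and
\begin{align*}
f(p(s))=e^{(u(s)-\theta(s))/\pi}\big(2+\sin u(s)\big).
\end{align*}
For large integers $k$, let $s_k<s_k'$ be the first times at which $u$ equals $-\frac\pi2-2\pi k$ and $-\frac{3\pi}2-2\pi k$, respectively. Both times tend to $\tau$, so
\begin{align*}
\frac{f(p(s_k'))}{f(p(s_k))}=\frac3e\,e^{(\theta(s_k)-\theta(s_k'))/\pi}\longrightarrow\frac3e>1 .
\end{align*}
This contradicts the monotonicity of $f$ along $p$. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{ama} Absil, P.A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. \textbf{16}(2), 531--547 (2005)

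\bibitem{abrs} Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka-\L{}ojasiewicz inequality. Math. Oper. Res. \textbf{35}(2), 438--457 (2010). arXiv:0801.1780

\bibitem{abs} Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. Math. Program. \textbf{137}, 91--129 (2013)

\bibitem{bc} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)

\bibitem{bdls} Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. \textbf{18}(2), 556--572 (2007)

\bibitem{palm} Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. \textbf{146}, 459--494 (2014)

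\bibitem{bui} Bui, K., Xue, F., Park, F., Qi, Y., Xin, J.: A proximal algorithm for network slimming. arXiv:2307.00684 (2023)

\bibitem{curry} Curry, H.B.: The method of steepest descent for non-linear minimization problems. Quart. Appl. Math. \textbf{2}, 258--261 (1944)

\bibitem{vdd} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. \textbf{84}(2), 497--540 (1996)

\bibitem{fgp} Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for Kurdyka--\L{}ojasiewicz functions and general convergence rates. J. Optim. Theory Appl. \textbf{165}, 874--900 (2015). arXiv:1405.1357

\bibitem{liu} Liu, Z., Li, J., Shen, Z., Huang, G., Yan, S., Zhang, C.: Learning efficient convolutional networks through network slimming. In: IEEE International Conference on Computer Vision (2017). arXiv:1708.06519

\bibitem{loj} \L{}ojasiewicz, S.: Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In: Les \'Equations aux D\'eriv\'ees Partielles, pp. 87--89. CNRS (1963)

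\bibitem{merlet} Merlet, B., Pierre, M.: Convergence to equilibrium for the backward Euler scheme and applications. Commun. Pure Appl. Anal. \textbf{9}(3), 685--702 (2010)

\bibitem{palis} Palis, J., de Melo, W.: Geometric Theory of Dynamical Systems: An Introduction. Springer (1982)

\bibitem{rw} Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer (1998)

\bibitem{tao} Tao, M.: Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka-\L{}ojasiewicz framework. arXiv:2609.28306 (2026)

\bibitem{wang} Wang, X., Wang, Z.: The exact modulus of the generalized concave Kurdyka-\L{}ojasiewicz property. arXiv:2008.13257 (2020)

\bibitem{zeng} Zeng, J., Lau, T.T.K., Lin, S.B., Yao, Y.: Global convergence of block coordinate descent in deep learning. In: International Conference on Machine Learning, PMLR 97 (2019). arXiv:1803.00225
\end{thebibliography}
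\end{document}
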